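# Optimal Lookahead Counterfactual Fairness in Nonlinear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

People who are evaluated by a machine learning (ML) model adapt to it, so a fair prediction can be followed by an unfair outcome. *Lookahead counterfactual fairness* (LCF), introduced by Zuo et al. (2024), asks that a person's status after this adaptation be counterfactually fair. Their main theorem achieves perfect LCF for a linear causal model with two groups, and it gives no guarantee on accuracy. In this paper, we obtain perfect LCF with optimal accuracy for nonlinear models and any finite number of groups. Under a growth condition on the structural equations, we show that every predictor can be made perfectly LCF by an arbitrarily small change of its values. For post-nonlinear additive-noise models with bounded features, we determine the least error compatible with LCF: it is the value of an explicit convex program. In the linear case, we express this value through the Fisher information of the noise and show that it is strictly below the error of every predictor in the original construction.

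## 1 Introduction

ML models help decide who receives a loan, a job or a place at a university, and many criteria have been proposed to keep these decisions from disadvantaging protected groups. Among the causal criteria, *counterfactual fairness* (CF) (Kusner et al., 2017) compares the prediction a person receives with the one they would have received in another group.

However, a prediction also affects what happens next. People work on the attributes that a model rewards, and a rule that is fair today may leave a disparity in place or enlarge it (Liu et al., 2018). For this reason, Zuo et al. (2024) proposed LCF, which applies the counterfactual comparison to the true status after a person has moved along the gradient of the predictor.

The main result of Zuo et al. (2024, Theorem 5.1) is that, in a linear model with two groups, a certain quadratic function of the counterfactual outcome satisfies LCF. For two special nonlinear models they prove a relaxed property, namely that the disparity shrinks, and they leave the nonlinear setting open. They also do not determine how much accuracy LCF must cost. Accuracy is an essential part of the problem, because a useless predictor can satisfy LCF by sending everyone to the same status.

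In this work, we treat both questions by viewing LCF as a first-order differential equation for the predictor. Our contributions are the following:

- We prove that perfect LCF costs nothing in accuracy for a broad class of nonlinear causal models, with any causal graph and any finite number of groups (Theorem 4.1). This applies, for example, when the linear outcome function of Zuo et al. is replaced by any smooth function that is not within bounded distance of an affine one.
- For post-nonlinear additive-noise models, we identify exactly which predictors are limits of perfectly LCF predictors (Theorem 5.1). This gives matching upper and lower bounds on the error, and a necessary and sufficient condition for LCF predictors to be dense (Corollary 5.1).
- For the linear model, we compute the optimal error and show that the earlier construction is strictly suboptimal (Theorem 5.2). With uniform noise, as in the synthetic experiment of Zuo et al., the optimal excess error is zero.

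## 2 Related Work

The cost of static CF is well understood. Zhou et al. (2024) find the most accurate CF predictor in invertible causal models, together with its excess risk. Generali Lince et al. (2026) study CF regression by optimal transport. These results constrain the values of a predictor, whereas LCF constrains its gradient.

Several works consider the downstream effects of predictions. Hu and Zhang (2022) keep sequential decisions causally fair, and Tang et al. (2023) study long-term balance between groups. Somerstep et al. (2024) and Penn and Patty (2026) use behavioral responses to equalize outcomes at the group level. The gradient response appears in Rosenfeld et al. (2020). The closest work is Zuo et al. (2024), whose definitions we adopt. We know of no later result on perfect LCF in nonlinear models or on its optimal error.

Our main tool comes from the theory of differential inclusions. A function whose gradient lies in the interior of the convex hull of a set can be approximated by Lipschitz functions whose gradients lie in that set almost everywhere (Cellina, 1993; Friesecke, 1994; Bressan and Flores, 1994; Dacorogna and Marcellini, 1999). Lemma A.1 is a piecewise smooth version of this known principle, and it uses the pyramids of Cellina and Friesecke. We also use mean-preserving spreads (Rothschild and Stiglitz, 1970) and the variational definition of Fisher information (Huber, 1981). Anders et al. (2020) showed, by a different mechanism, that a model's gradients can be altered without changing its predictions on the data.

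## 3 Problem Formulation

Let $A$ be a sensitive attribute taking each value of a finite set $\mathcal A$ with positive probability. Let $X$ be the features and let $Y\in\mathbb R$ be the status, with $\mathbb EY^2<\infty$. A structural causal model generates $X$ and $Y$ from $A$ and exogenous variables $U\in\mathbb R^n$. Composing the structural equations gives $Y=f_A(U)$. Throughout, "smooth" means $C^\infty$.

### 3.1 Predictors and individual responses

A predictor is a family $G=(G_a)_{a\in\mathcal A}$ of functions of $u$. The predictors $g(\check Y,U)$ of Zuo et al. are of this form, with $G_a(u)=g(f_{\check a}(u),u)$, where $\check a$ is the other group. An individual responds with step size $\eta>0$, so the future status in group $a$ is

$$Y'_a(u)=f_a\big(u+\eta\nabla G_a(u)\big)=f_a\big(\nabla\Phi_a(u)\big),\qquad \Phi_a(u):=\tfrac12|u|^2+\eta G_a(u).\tag{1}$$

We pass freely between $G$ and its *potential* $\Phi$.

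We allow *piecewise smooth* predictors. By this we mean that near each point the predictor is built from finitely many $C^1$ functions by maxima and minima, as a ReLU network is. At a point of non-differentiability, $\nabla G_a$ denotes a limit of gradients at nearby points, chosen by a measurable rule. None of our results depends on the rule.

### 3.2 Fairness and accuracy

**Definition 3.1** (LCF; Zuo et al., 2024). A predictor satisfies LCF if, for all $a,\check a$ and $x$, the variables $Y'_a(U)$ and $Y'_{\check a}(U)$ have the same distribution given $X=x$, $A=a$.

We say that LCF holds *pathwise* if $Y'_a(u)$ does not depend on $a$ for any $u$. This implies Definition 3.1.

As in Zuo et al., the prediction is $G_A(\tilde U)$, where $\tilde U$ is a fresh draw from the distribution of $U$ given $(X,A)$. Write $\|G\|^2=\mathbb E\,G_A(U)^2$. Let $m_A(U)=\mathbb E[Y\mid X,A]$ be the Bayes predictor and $\mathrm{MSE}^*$ its mean squared error. Since $\tilde U$ and $Y$ are independent given $(X,A)$,

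$$\mathrm{MSE}(G)=\mathrm{MSE}^*+\|G-m\|^2.\tag{2}$$

## 4 Perfect LCF in Nonlinear Models

Nonlinearity makes LCF easier to achieve, as the following example shows.

**Example 4.1.** Let $U=(Z,S)$, $X=Z$ and $Y=X^2+A+S$, where $A\in\{0,1\}$ and $S$ is independent centered noise. Under the Bayes predictor $m_a=z^2+a$, the future statuses of the two groups differ by 1. Consider instead a continuous $G_a(z)$ with

$$z+\eta G_a'(z)=\pm\sqrt{(1+2\eta)^2z^2+2-a}.$$

Either sign gives $Y_a'=(1+2\eta)^2z^2+2+s$, which does not depend on $a$. The difference $G_a-m_a$ increases under the plus sign and decreases under the minus sign. Switching sign whenever it reaches $\pm\varepsilon$ gives a perfectly LCF predictor within $\varepsilon$ of $m$.

To generalize the example, we introduce two growth conditions:

- **(U)** Every $f_a$ is unbounded above on every open half-space of $\mathbb R^n$.
- **(D)** Every $f_a$ is unbounded below on every open half-space of $\mathbb R^n$.

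**Theorem 4.1** (Perfect LCF near any predictor). *Let each $f_a$ be smooth with nowhere vanishing gradient. Let $P$ be any $C^1$ predictor and let $\tau:\mathbb R^n\to\mathbb R$ be smooth. Assume one of the following:*

1. *(U) holds, and $\tau(u)>f_a(u+\eta\nabla P_a(u))$ for all $a,u$.*
2. *(D) holds, and $\tau(u)<f_a(u+\eta\nabla P_a(u))$ for all $a,u$.*
3. *Both (U) and (D) hold.*

*Then for every $\varepsilon>0$ there is a piecewise smooth predictor $G$ such that, for all $a$ and all $u\in\mathbb R^n$,*

$$|G_a(u)-P_a(u)|<\varepsilon\qquad\text{and}\qquad Y'_a(u)=\tau(u).$$

*Proof sketch.* The growth condition places the response to $P_a$ in the interior of the convex hull of the level set $\{f_a=\tau(u)\}$. We solve $f_a(\nabla\psi)=\tau$ locally, once for each of several points of this level set. Maxima and minima of these solutions still solve the equation, and they can follow the potential of $P_a$ as closely as we wish. The full proof is in Appendix A.1. ∎

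Under (U) or (D), a suitable $\tau$ exists by a partition of unity. Under (U), every individual ends with a higher status than under $P$.

**Corollary 4.1** (No loss of accuracy). *Let each $f_a$ be smooth with nowhere vanishing gradient, and let (U) or (D) hold. Then the infimum of the MSE over pathwise LCF predictors is $\mathrm{MSE}^*$. Moreover, for every $\varepsilon>0$, some pathwise LCF predictor satisfies $|G_a-G_b|<\varepsilon$ for all $a,b$, so it is within $\varepsilon$ of being CF.*

*Proof.* Smooth compactly supported functions are dense in $L^2$ of any probability measure on $\mathbb R^n$. Choose $P$ close to $m$ and use (2). For the second claim, choose $P_a$ independent of $a$. ∎

To see the scope of the conditions, take the model of Zuo et al. with a smooth function $\Gamma$ in place of $w^{\mathrm T}X$:

$$X=\alpha\odot U_X+\beta A,\qquad Y=\Gamma(X)+\gamma U_Y,\qquad \alpha_i,\gamma\ne0.$$

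If $f_a$ is bounded above on a half-space, that half-space contains no line in the $u_Y$ direction. Its boundary is then the graph of an affine function of $u_X$, so $\Gamma$ has an affine majorant. The same argument applies to lower bounds. Hence (U) or (D) holds unless $\Gamma$ is an affine function plus a bounded one. This covers all polynomials of degree at least two and all smooth non-affine convex or concave functions. Non-additive models are covered too: $Y=X_1X_2+(1+X_1^2)U_Y$ satisfies both conditions.

The non-differentiable points in Theorem 4.1 cannot be removed in general.

**Proposition 4.1** (Limit of differentiable predictors). *Suppose $f_0$ is $K$-Lipschitz and $|f_0-f_1|\ge\delta>0$. If $G$ is differentiable and pathwise LCF, then $\max|G_0-G_1|\ge r\delta/(2\eta K)$ on every closed ball of radius $r$.*

*Proof.* Let $D=G_0-G_1$ and $u_a'=u+\eta\nabla G_a(u)$. Then

$$\delta\le|f_0(u_1')-f_1(u_1')|=|f_0(u_1')-f_0(u_0')|\le\eta K|\nabla D(u)|.$$

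Suppose $|D|<r\theta/2$ on the ball with center $y$, for some $\theta<\delta/(\eta K)$. Then $D(u)+\theta|u-y|$ attains its minimum in the interior. There $|\nabla D|\le\theta$, a contradiction. ∎

The model $f_a(z,s)=\sqrt{1+z^2}+s+a$ satisfies both (U) and the hypotheses of Proposition 4.1.

When the level sets are hyperplanes, (U) and (D) fail, but the equation can be integrated directly.

**Proposition 4.2** (Single-index models). *Let $f_a(u)=\sigma(v_a\cdot u+b_a)$, with $\sigma$ injective and $v_a\neq0$. Write $u=u_a^\perp+r_av_a$ with $u_a^\perp\perp v_a$. The smooth pathwise LCF predictors are exactly*

$$G_a(u)=h_a(u_a^\perp)+\frac1\eta\int_0^{r_a}\Big(\theta(u_a^\perp+rv_a)-r|v_a|^2-b_a\Big)\,dr,$$

*where $\theta$ and the $h_a$ are arbitrary smooth functions. The future status is $\sigma(\theta(u))$.*

*Proof.* Pathwise LCF says that $v_a\cdot u+b_a+\eta\,v_a\cdot\nabla G_a(u)$ is a function $\theta(u)$ independent of $a$. Integrate along lines parallel to $v_a$. ∎

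This contains Theorem 5.1 of Zuo et al. for smooth $h$. Both nonlinear models in their Theorems 5.3 and 5.4 are single-index, so these models admit perfect LCF as well.

## 5 Optimal Learning under LCF

We now determine the best possible accuracy in a class of models that includes the linear one. No growth condition is imposed.

**Assumption 5.1.** We have $U=(Z,S)\in\mathbb R^d\times\mathbb R$, with $A,Z,S$ independent, and

$$X=f_X(Z,A),\qquad Y=\sigma\big(F_A(Z,S)\big),\qquad F_a(z,s)=q_a(z)+\gamma_as.$$

Here $f_X(\cdot,a)$ is continuous and injective, $\sigma$ is continuous and strictly monotone, $q_a$ is smooth on $\mathbb R^d$, and $\gamma_a\ne0$. The variable $Z$ lies in a compact convex set $\mathcal Z$ with nonempty interior. The noise $S$ has moments of all orders, and a density $\rho$ that is smooth and positive on an open interval $J$ and zero elsewhere.

These are post-nonlinear additive-noise models (Zhang and Hyvärinen, 2009). Gaussian and uniform noise are both allowed. Observing $(X,A)$ determines $Z$ and gives no information about $S$. Thus LCF means that, for every $z\in\mathcal Z$, the law of $F_a(\nabla\Phi_a(z,S))$ does not depend on $a$.

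We call $G$ *admissible* if it is piecewise smooth on an open set containing $\mathcal U=\mathcal Z\times J$, and $|G_a|+|\nabla G_a|$ is bounded on $\mathcal U$ by a polynomial in $|s|$. The *price of LCF* is

$$\Delta=\inf\{\mathrm{MSE}(G)-\mathrm{MSE}^*:\ G\text{ is admissible and satisfies LCF}\}.$$

**Definition 5.1** (Envelope constraints). Let $q_a^-$ be the supremum of the affine functions below $q_a$, and let $q_a^+$ be the infimum of those above it. If there are none, these are identically $-\infty$ and $+\infty$, respectively. Put $F_a^\pm(z,s)=q_a^\pm(z)+\gamma_as$ and

$$L_a(z)=\mathbb E\,F_a^-\big(\nabla\Phi_a(z,S)\big),\qquad H_a(z)=\mathbb E\,F_a^+\big(\nabla\Phi_a(z,S)\big).$$

Let $\mathcal C$ be the set of admissible predictors such that

$$L_a(z)\le H_b(z)\quad\text{for all }a,b\text{ and Lebesgue-almost every }z\in\mathcal Z.\tag{3}$$

Since $L_a$ is convex in $G$ and $H_b$ is concave in $G$, the set $\mathcal C$ is convex. Our main theorem says that, as far as accuracy is concerned, these inequalities between expectations are equivalent to LCF.

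**Theorem 5.1** (Optimal error under perfect LCF). *Under Assumption 5.1:*

1. *Every admissible LCF predictor belongs to $\mathcal C$.*
2. *For every $G\in\mathcal C$ and $\varepsilon>0$, there is an admissible $\hat G$ that satisfies LCF exactly and has $\|\hat G-G\|<\varepsilon$.*

*Consequently,*

$$\Delta=\inf_{G\in\mathcal C}\|G-m\|^2.\tag{4}$$

*Proof sketch.* Equal laws have equal means, and $F_a^-\le F_a\le F_a^+$. This gives part 1. For part 2, inequality (3) lets us choose targets $\tau_a$ between the envelopes with equal conditional means. To each target we add the centered fluctuations of all the other targets, reading independent copies of the noise from the digits of its quantile. The new targets have exactly the same law. The added terms oscillate quickly, so they change the potential very little. We then reach the new targets as in Theorem 4.1. The full proof is in Appendix A.2. ∎

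Algorithm 1 summarizes the construction for a known causal model.

> **Algorithm 1: Constructing a nearly optimal predictor with perfect LCF**
>
> **Input:** The causal model, the step size $\eta$, a tolerance $\varepsilon$.
> 1. Compute the envelopes $q_a^\pm$ and find a near-minimizer of (4).
> 2. Smooth it, and choose targets $\tau_a$ satisfying (8).
> 3. Form the targets $\tilde\tau_a$ in (9), and add the corrections (10) to the potentials.
> 4. For each non-affine $q_a$, replace the potential by the max–min function (7).
>
> **Output:** $\hat G_a=(\hat\Phi_a-|u|^2/2)/\eta$.

The consequences of Theorem 5.1 depend on the Fisher information of the noise,

$$\mathcal I=\sup\left\{\frac{(\mathbb E\psi'(S))^2}{\mathbb E\psi(S)^2}:\ \psi\in C_c^\infty(\mathbb R),\ \mathbb E\psi(S)^2>0\right\}.$$

It equals $\int\rho'^2/\rho$ if $\rho$ is absolutely continuous on $\mathbb R$, and it is infinite otherwise (Huber, 1981, Section 4.4). In particular, $\mathcal I=\infty$ for uniform noise. We call $Z$ *nondegenerate* if it has a density bounded away from zero on some ball.

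**Corollary 5.1** (When LCF is free). *Under Assumption 5.1, the admissible LCF predictors are dense among all square-integrable predictors, and hence $\Delta=0$, if either*

1. *$\mathcal I=\infty$, or*
2. *there are no two distinct groups $a,b$ such that $q_a$ has an affine minorant and $q_b$ has an affine majorant.*

*If $Z$ is nondegenerate and both conditions fail, they are not dense.*

*Proof sketch.* Under condition 2, the constraints (3) are vacuous. Under condition 1, a function of $s$ with small norm can shift the mean response by any amount. Otherwise, (3) confines $\mathcal C$ to a closed half-space. The full proof is in Appendix A.3. ∎

Finally, we return to the linear model $X=\alpha\odot Z+\beta A$, $Y=w^{\mathrm T}X+\gamma S$. Put $c=w\odot\alpha$, $v=(c,\gamma)$ and $b_a=a\,w^{\mathrm T}\beta$. For two groups, the predictors of Zuo et al. (2024, Theorem 5.1) are

$$\frac{\check Y^2}{2\eta|v|^2}+p_2\check Y+p_3+h(U),\qquad \check Y=v\cdot U+b_{\check a}.\tag{5}$$

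**Theorem 5.2** (Price of LCF in the linear model). *In the linear model under Assumption 5.1, with any finite number of groups,*

$$\Delta=\frac{\operatorname{Var}(b_A)}{\eta^2}\ \inf_{M\in C^\infty(\mathbb R^d)}\mathbb E\left[M(Z)^2+\frac{(1-c\cdot\nabla M(Z))^2}{\gamma^2\,\mathcal I}\right].\tag{6}$$

*If $\operatorname{Var}(b_A)>0$ and $Z$ is nondegenerate, then $\Delta=0$ exactly when $\mathcal I=\infty$. For two groups with $b_0\ne b_1$, the least excess error in the family (5) is*

$$\Delta_{\mathrm{quad}}=\frac{\operatorname{Var}(b_A)\operatorname{Var}(v\cdot U)}{\eta^2|v|^4},\qquad\text{and}\qquad\Delta<\Delta_{\mathrm{quad}}.$$

*Proof sketch.* Here (3) is a linear equation for the conditional mean of $v\cdot\nabla G_a$. We split the required correction into a function $M$ of $z$ and a conditionally centered remainder. The Cramér–Rao inequality gives the exact cost of the remainder. The full proof is in Appendix A.4. ∎

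In the synthetic model of Zuo et al., the exogenous variables are independent and uniform on $[0,1]$. There $\Delta_{\mathrm{quad}}=\operatorname{Var}(b_A)/(12\eta^2|v|^2)$, while $\Delta=0$. This comparison uses Definition 3.1 as stated, which asks for equality in distribution. The predictors of Theorem 5.1 need not be pathwise LCF.

## 6 Conclusion

This work extended perfect LCF to nonlinear causal models with any finite number of groups and determined its cost in accuracy. The cost is zero under a growth condition. In post-nonlinear additive-noise models it is the value of a convex program.

Our results assume that the causal model and $\eta$ are known. The optimal errors are infima, and the predictors that approach them have rapidly varying gradients. Proposition 4.1 shows that some roughness can be unavoidable. The optimal error under a bound on curvature remains open, as does the case of non-additive models that satisfy neither (U) nor (D).

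## References

- C. J. Anders, P. Pasliev, A.-K. Dombrowski, K.-R. Müller and P. Kessel. Fairwashing explanations with off-manifold detergent. *ICML*, 2020.
- A. Bressan and F. Flores. On total differential inclusions. *Rend. Sem. Mat. Univ. Padova* 92, 1994.
- A. Cellina. On minima of a functional of the gradient: sufficient conditions. *Nonlinear Analysis* 20, 1993.
- B. Dacorogna and P. Marcellini. *Implicit Partial Differential Equations*. Birkhäuser, 1999.
- L. C. Evans. *Partial Differential Equations*, 2nd edition. AMS, 2010.
- G. Friesecke. A necessary and sufficient condition for nonattainment and formation of microstructure almost everywhere in scalar variational problems. *Proc. Roy. Soc. Edinburgh A* 124, 1994.
- M. Generali Lince, S. Gaucher, J.-J. Vie and P. Loiseau. Counterfactually fair regression via optimal transport. arXiv:2605.28251, 2026.
- Y. Hu and L. Zhang. Achieving long-term fairness in sequential decision making. *AAAI*, 2022.
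- P. J. Huber. *Robust Statistics*. Wiley, 1981.
- M. Kusner, J. Loftus, C. Russell and R. Silva. Counterfactual fairness. *NeurIPS*, 2017.
- L. T. Liu, S. Dean, E. Rolf, M. Simchowitz and M. Hardt. Delayed impact of fair machine learning. *ICML*, 2018.
- E. M. Penn and J. W. Patty. Revisiting fairness impossibility with endogenous behavior. arXiv:2604.06378, 2026.
- N. Rosenfeld, S. Hilgard, S. S. Ravindranath and D. C. Parkes. From predictions to decisions: using lookahead regularization. *NeurIPS*, 2020.
- M. Rothschild and J. E. Stiglitz. Increasing risk: I. A definition. *J. Economic Theory* 2, 1970.
- S. Somerstep, Y. Ritov and Y. Sun. Algorithmic fairness in performative policy learning: escaping the impossibility of group fairness. arXiv:2405.20447, 2024.
- Z. Tang, Y. Chen, Y. Liu and K. Zhang. Tier balancing: towards dynamic fairness over underlying causal factors. *ICLR*, 2023.
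- K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.
- Z. Zhou, T. Liu, R. Bai, J. Gao, M. Kocaoglu and D. I. Inouye. Counterfactual fairness by combining factual and counterfactual predictions. *NeurIPS*, 2024.
- Z. Zuo, T. Xie, X. Tan, X. Zhang and M. M. Khalili. Lookahead counterfactual fairness. *TMLR*, 2024. arXiv:2412.01065.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

We use the local existence theorem for first-order equations (Evans, 2010, Sections 3.2.3–3.2.4) in the following form. Let $F$ and $\tau$ be smooth, with $F(p)=\tau(y)$ and $\nabla F(p)\ne0$. Then $F(\nabla\psi)=\tau$ has a $C^2$ solution near $y$ with $\nabla\psi(y)=p$ and any prescribed value $\psi(y)$. It is obtained from affine data on the hyperplane through $y$ normal to $\nabla F(p)$, which is noncharacteristic.

**Lemma A.1.** *Let $F:\mathbb R^n\to\mathbb R$ be smooth with nowhere vanishing gradient, and let $r\in(0,\infty]$. On an open set $\Omega$, let $\tau$ be smooth and let $\Phi^0$ be $C^1$, with*

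$$\nabla\Phi^0(u)\in\operatorname{int}\operatorname{conv}\{p:\ F(p)=\tau(u),\ |p|<r\}\qquad\text{for all }u\in\Omega.$$

*Then for every $\varepsilon>0$ there is a piecewise smooth $\Phi$ with $|\Phi-\Phi^0|<\varepsilon$, $F(\nabla\Phi)=\tau$ and $|\nabla\Phi|<r$ everywhere on $\Omega$, for every choice of limiting gradient.*

*Proof.* Fix $y\in\Omega$. Choose finitely many $p_j$ with $F(p_j)=\tau(y)$ and $|p_j|<r$ whose convex hull contains a ball of radius $2\kappa>0$ about $\nabla\Phi^0(y)$. Then

$$\min_j\,(p_j-\nabla\Phi^0(y))\cdot e\le-2\kappa|e|\qquad\text{for all }e.$$

Let $\psi_j$ be local solutions with $\psi_j(y)=\Phi^0(y)$ and $\nabla\psi_j(y)=p_j$. On a small closed ball $B_y$ about $y$, of radius $r_y\le\min\{1,\operatorname{dist}(y,\partial\Omega)/2\}$, we have $|\nabla\psi_j|<r$ and

$$\min_j\psi_j(u)\le\Phi^0(u)-\kappa|u-y|.$$

Put $\Lambda_y=\min_j\psi_j+\frac12\min\{\varepsilon,\kappa r_y\}$. Then:

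- $\Lambda_y<\Phi^0+\varepsilon$ on $B_y$;
- $\Lambda_y<\Phi^0$ on $\partial B_y$;
- $\Lambda_y>\Phi^0$ on an open neighborhood $V_y\subset B_y$ of $y$.

Exhaust $\Omega$ by compact sets $K_i\subset\operatorname{int}K_{i+1}$, with $K_0=\emptyset$. Cover each $K_{i+1}\setminus\operatorname{int}K_i$ by finitely many $V_y$ with centers in that set. By the bound on $r_y$, the balls that meet a given compact subset of $\Omega$ have their centers in another compact subset. So the chosen balls form a locally finite family. Define

$$\Phi(u)=\max\{\Lambda_y(u):\ y\text{ is a chosen center and }u\in B_y\}.\tag{7}$$

Then $\Phi^0<\Phi<\Phi^0+\varepsilon$. If $u\in\partial B_y$, then $\Lambda_y<\Phi^0$ near $u$ in $B_y$, so this term does not affect the maximum there. Hence, near each point, $\Phi$ is a maximum of minima of finitely many $C^1$ solutions $\phi_l$, each with $|\nabla\phi_l|<r$.

Suppose $\Phi$ is differentiable at $u$. For each direction $e$, some $\phi_l$ agrees with $\Phi$ along a sequence $u+t_ie$ with $t_i\downarrow0$. It follows that $\phi_l(u)=\Phi(u)$ and $(\nabla\Phi(u)-\nabla\phi_l(u))\cdot e=0$. Since $\mathbb R^n$ is not a finite union of proper subspaces, $\nabla\Phi(u)=\nabla\phi_l(u)$ for some $l$. By continuity of the finitely many $\nabla\phi_l$, the same is true of every limiting gradient. ∎

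Now fix $a$ and $u$, and put $p=u+\eta\nabla P_a(u)$ and $t=\tau(u)$. Suppose $p\notin\operatorname{int}\operatorname{conv}\{f_a=t\}$. By separation, some open half-space with $p$ on its boundary misses $\{f_a=t\}$. Thus $f_a-t$ has constant sign on that half-space.

In case 1 the sign is negative, because $f_a(p)<t$, and this contradicts (U). In case 2 it is positive, which contradicts (D). In case 3 either sign gives a contradiction.

Therefore Lemma A.1 applies to $f_a$ and $\Phi^0=|u|^2/2+\eta P_a$, with $\Omega=\mathbb R^n$, $r=\infty$ and tolerance $\eta\varepsilon$. By (1), the resulting potentials give the required predictor. ∎

### A.2 Proof of Theorem 5.1

**Part 1.** Let $G$ be admissible and satisfy LCF. Inequality (3) is trivial unless $q_a^-$ and $q_b^+$ are both finite. In that case, $F_a(\nabla\Phi_a(z,S))$ is bounded below by an integrable variable, and $F_b(\nabla\Phi_b(z,S))$ is bounded above by one. The two have the same law, so both are integrable. Their common mean is at least $L_a(z)$ and at most $H_b(z)$.

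**Part 2.** Call a group *flat* if $q_a$ is affine. We first record two facts about envelopes.

**(E1)** A finite envelope is continuous. If both envelopes of $q_a$ are finite, then $q_a^+-q_a^-$ is concave and nonnegative on $\mathbb R^d$, so it is constant. Both envelopes are then affine, and the constant is zero exactly when $a$ is flat.

**(E2)** If $F_a^-(p)<t<F_a^+(p)$, then $p\in\operatorname{int}\operatorname{conv}\{F_a=t\}$. Otherwise the level set, which is the graph of $(t-q_a)/\gamma_a$, lies on one side of a hyperplane through $p=(z_p,s_p)$. The graph projects onto all of $\mathbb R^d$, so this hyperplane is itself a graph. It yields an affine majorant or minorant of $q_a$ with value $t-\gamma_as_p$ at $z_p$. Then $F_a^+(p)\le t$ or $F_a^-(p)\ge t$, a contradiction.

By (E1), we can fix $\mu>0$ and vectors $p_a=(0,s_a)$ such that $F_a(p_a)=0$ for flat $a$, and

$$F_a^-(p_a)<-\mu<\mu<F_a^+(p_a)$$

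for the other groups. Put $\ell_a(u)=p_a\cdot u$. Let $\Phi$ be the potential of a given $G\in\mathcal C$. At each step, $L_a$ and $H_a$ refer to the current potential.

**Step 1: Smoothing.** We show that for each $\delta>0$ there is $\Phi^1$ with

$$\Phi^1_a-\ell_a\in C_c^\infty(\mathbb R^{d+1}),\qquad\|\Phi^1-\Phi\|<\delta,\qquad L_a\le H_b+\delta\ \text{ on }\mathcal Z.$$

Only finite envelopes need attention. We give the estimates for $L_a$; those for $H_b$ are symmetric.

The function $\Phi_a$ is Lipschitz on bounded subsets of the convex set $\mathcal U$. Extend it continuously to $\mathcal Z\times\mathbb R$, making it constant in $s$ beyond any finite endpoint of $J$. Let $\chi(s)\in[0,1]$ be smooth, equal to 1 for $|s|\le R$ and to 0 for $|s|\ge R+1$, with $|\chi'|\le2$. Put $\Psi_a=\chi\Phi_a+(1-\chi)\ell_a$. Since $F_a^-$ is convex, and linear in its last coordinate, we have almost everywhere

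$$
\begin{aligned}
F_a^-(\nabla\Psi_a)&\le\chi F_a^-(\nabla\Phi_a)+(1-\chi)F_a^-(p_a)+\gamma_a\chi'\,(\Phi_a-\ell_a)\\
&\le F_a^-(\nabla\Phi_a)+C(1+|s|)^C\,\mathbf 1\{|s|>R\}.
\end{aligned}
$$

The second line uses admissibility and an affine minorant of $F_a^-$, and $C$ does not depend on $R$. As $R\to\infty$, the moment assumption shows that $L_a$ increases by at most $o(1)$, uniformly in $z$, and that $\|\Psi-\Phi\|\to0$. Fix a large $R$. The gradient of $\Psi_a$ is now bounded.

Next fix $z_0\in\operatorname{int}\mathcal Z$, put $Tz=z_0+\theta(z-z_0)$ with $0<\theta<1$, and replace $\Psi_a(z,s)$ by $\Psi_a(Tz,s)$. This is defined for $z$ in a neighborhood of $\mathcal Z$. Since $F_a^-$ is uniformly continuous on bounded sets, the new $L_a(z)$ differs from the old $L_a(Tz)$ by $o(1)$ as $\theta\uparrow1$, uniformly in $z$. Fix $\theta$ close to 1.

Finally, convolve with an even product mollifier $\omega_h(z)\omega_h(s)$. By Jensen's inequality, the new $L_a$ is at most

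$$L_a*\omega_h+C\,\|\rho*\omega_h-\rho\|_{L^1}\qquad\text{on }\mathcal Z,$$

and the last term tends to zero with $h$. The result still equals $\ell_a$ for large $|s|$. Multiply its difference from $\ell_a$ by a cutoff in $z$ equal to 1 near $\mathcal Z$. The dilation and the convolution change $\Psi_a$ by a uniformly small amount, so the claim follows.

**Step 2: Targets with equal means.** Each $L_a$ and $H_a$ is now continuous or identically infinite. Hence there is a polynomial $t_0$ with

$$L_a-2\delta\le t_0\le H_a+2\delta\qquad\text{on }\mathcal Z,\text{ for all }a.$$

To obtain it, approximate $\max_aL_a$ within $\delta$ if it is finite, and otherwise $\min_aH_a$. If both are infinite, take $t_0=0$.

For $\delta<\mu/2$, put $\lambda=2\delta/\mu$, $t=(1-\lambda)t_0$ and $\Phi_a^2=(1-\lambda)\Phi_a^1+\lambda\ell_a$. For non-flat $a$, convexity gives

$$L_a<(1-\lambda)(t_0+2\delta)-\lambda\mu\le t,$$

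and likewise $H_a>t$ on $\mathcal Z$.

For flat $a$, the function $L_a=H_a$ is smooth and within $2\delta$ of $t$ on $\mathcal Z$. Fix $\psi\in C_c^\infty(\mathbb R)$, independently of $\delta$, with $\mathbb E\psi(S)=0$ and $\mathbb E\psi'(S)=1$. A multiple of $\chi(s)(s-s_*)$ works, for a wide cutoff $\chi$ and a suitable $s_*$. Add $(t-L_a)(z)\psi(s)/\gamma_a$ to $\Phi^2_a$, cut off in $z$ away from $\mathcal Z$. This makes $L_a=t$ on $\mathcal Z$. In total, $\|\Phi^2-\Phi\|=O(\delta)$, and still $\Phi_a^2-\ell_a\in C_c^\infty$.

We claim that there are $\tau_a\in C_c^\infty(\mathbb R^{d+1})$ such that, on $\mathcal Z\times\mathbb R$,

$$\mathbb E\,\tau_a(z,S)=t(z),\qquad
\begin{cases}\tau_a=F_a(\nabla\Phi^2_a)&\text{if }a\text{ is flat},\\ F_a^-(\nabla\Phi^2_a)<\tau_a<F_a^+(\nabla\Phi^2_a)&\text{otherwise.}\end{cases}\tag{8}$$

For flat $a$, take the displayed formula as the definition.

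For non-flat $a$, start with $F_a^-(\nabla\Phi_a^2)$ plus a small positive constant, or with a very negative constant if $q_a^-\equiv-\infty$. By (E1), this bounded continuous function lies strictly between the two bounds in (8). Its conditional mean is below $t$ on $\mathcal Z$. Outside a compact set the two bounds are constants of opposite signs, possibly infinite. So both properties survive multiplication by a wide cutoff, followed by a fine mollification. Call the result $\tau^-\in C_c^\infty$, and construct $\tau^+$ with conditional mean above $t$ in the same way. The weight

$$\vartheta(z)=\frac{t(z)-\mathbb E\tau^-(z,S)}{\mathbb E\tau^+(z,S)-\mathbb E\tau^-(z,S)}$$

is smooth near $\mathcal Z$ and lies in $(0,1)$ on $\mathcal Z$. Extend it smoothly to $\mathbb R^d$ and take $\tau_a=(1-\vartheta)\tau^-+\vartheta\tau^+$.

The strict inequalities in (8) hold with a uniform margin, because all terms are constant outside a compact set.

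**Step 3: Targets with equal laws.** Label the groups $0,\dots,k-1$. Choose $R'$ so that every $\tau_a$ vanishes for $|s|\ge R'$ and $J'=J\cap(-R',R')$ is nonempty. Let $W:J'\to(0,1)$ be the distribution function of $S$ given $S\in J'$. It is a diffeomorphism.

For an integer $N\ge2$, let $i_0(s),\dots,i_{k-1}(s)$ be the first $k$ digits of $W(s)$ in base $N$. Let $\nu(s)$ be the fractional part of $N^kW(s)$. Given $S\in J'$, these $k+1$ variables are independent and uniform. Define the intervals $Q_i=\{s\in J':i_0(s)=i\}$ and the averages

$$\tau_{a,i}(z)=\mathbb E[\tau_a(z,S)\mid S\in Q_i],\qquad\bar\tau_a(z)=\frac1N\sum_{i=0}^{N-1}\tau_{a,i}(z).$$

Fix $\varphi\in C_c^\infty(0,1)$ with integral 1. For $s\in J'$, put

$$\tilde\tau_a(z,s)=\varphi(\nu)\Big[\tau_{a,i_0}(z)+\sum_{b\ne a}\big(\tau_{b,\,i_{b-a}}(z)-\bar\tau_b(z)\big)\Big],\tag{9}$$

where $b-a$ is taken modulo $k$. Put $\tilde\tau_a=0$ for $s\notin J'$. The factor $\varphi(\nu)$ vanishes near the endpoints of $J'$ and near every point where a digit changes. Hence $\tilde\tau_a\in C_c^\infty(\mathbb R^{d+1})$.

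For $z\in\mathcal Z$, (8) shows that all $\bar\tau_b(z)$ equal $\bar\tau(z):=t(z)/\Pr(S\in J')$. The bracket in (9) is then

$$\sum_b\tau_{b,\,i_{b-a}}(z)-(k-1)\bar\tau(z).$$

Changing $a$ only permutes the digits. Therefore, *for every $z\in\mathcal Z$, the law of $\tilde\tau_a(z,S)$ does not depend on $a$.*

Let $e_a=\tilde\tau_a-\tau_a$. It vanishes for $s\in J\setminus J'$. The function $e_a$ and its first two derivatives in $z$ are bounded uniformly in $N$. Each term with $b\neq a$ in (9) is centered and independent of $(i_0,\nu)$, so

$$\int_{Q_i}e_a(z,s)\rho(s)\,ds=0\qquad\text{for all }i\text{ and all }z\in\mathbb R^d.$$

**Step 4: Correcting the potential.** Let $\xi_a=\nabla q_a/\gamma_a$ for flat $a$, and $\xi_a=0$ otherwise. Fix $s^\circ\in J'$ and define

$$D_a(z,s)=\frac1{\gamma_a}\int_{s^\circ}^se_a\big(z-(s-r)\xi_a,\ r\big)\,dr.\tag{10}$$

This function is smooth with bounded gradient, and $\gamma_a(\partial_sD_a+\xi_a\cdot\nabla_zD_a)=e_a$.

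We claim that $D_a$ and $\nabla_zD_a$ tend to zero uniformly on $\mathbb R^d\times J$ as $N\to\infty$. Let $g$ be $e_a$ or one of its first derivatives in $z$, and fix a compact interval $J''\subset J'$. The lengths of the $Q_i$ that meet $J''$ tend to zero uniformly. For $Q_i\subset J''$, pick $r_i\in Q_i$. The function $g$ is bounded and Lipschitz in $z$ uniformly in $N$, and $\rho$ is positive and uniformly continuous on $J''$. Hence

$$\int_{Q_i}g(z-(s-r)\xi_a,r)\,dr=\int_{Q_i}g(z-(s-r_i)\xi_a,r)\frac{\rho(r)}{\rho(r_i)}\,dr+o(|Q_i|)=o(|Q_i|),$$

uniformly in $i,z,s$. Apart from such whole intervals, the range of integration in (10) meets $J'$ in a set of length at most $|J'\setminus J''|+o(1)$. Since $J'$ is bounded, $|J'\setminus J''|$ can be made arbitrarily small. This proves the claim.

Put $\Phi_a^3=\Phi_a^2+D_a$. For flat $a$, we get $F_a(\nabla\Phi_a^3)=\tau_a+e_a=\tilde\tau_a$. For non-flat $a$, we have $\gamma_a\partial_sD_a=e_a$, so each finite envelope satisfies

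$$F_a^\pm(\nabla\Phi_a^3)-\tilde\tau_a=q_a^\pm(\nabla_z\Phi_a^2+\nabla_zD_a)+\gamma_a\partial_s\Phi_a^2-\tau_a.$$

The right side converges to $F_a^\pm(\nabla\Phi_a^2)-\tau_a$ uniformly on $\mathcal U$. Thus we can fix $N$ so large that $\|\Phi^3-\Phi^2\|<\delta$ and, for all non-flat $a$,

$$F_a^-(\nabla\Phi_a^3)<\tilde\tau_a<F_a^+(\nabla\Phi_a^3)\quad\text{on }\mathcal U,\text{ with a uniform margin.}\tag{11}$$

**Step 5: Reaching the targets.** For flat $a$, let $\hat\Phi_a=\Phi_a^3$. For non-flat $a$, consider

$$O_r=\big\{(p,y):\ p\in\operatorname{int}\operatorname{conv}\{p':F_a(p')=y,\ |p'|<r\}\big\}.$$

Membership in $O_r$ is witnessed by finitely many points $p'$, and changing $y$ only translates the level set. So $O_r$ is open. By (11) and (E2), the increasing sets $O_r$ cover the compact closure of $\{(\nabla\Phi_a^3(u),\tilde\tau_a(u)):u\in\mathcal U\}$. One of them, with $r<\infty$, therefore contains it.

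Apply Lemma A.1 on the open set $\Omega=\{u:(\nabla\Phi_a^3(u),\tilde\tau_a(u))\in O_r\}$, which contains $\mathcal U$. It gives $\hat\Phi_a$ with bounded gradient, $|\hat\Phi_a-\Phi_a^3|<\delta$ and $F_a(\nabla\hat\Phi_a)=\tilde\tau_a$.

The predictor $\hat G$ with potential $\hat\Phi$ is admissible, and its future status on $\mathcal U$ is $\sigma(\tilde\tau_a)$. By Step 3 it satisfies LCF. Since $\|\hat G-G\|=O(\delta)$, part 2 follows. Equation (4) follows from parts 1 and 2 and from (2). ∎

### A.3 Proof of Corollary 5.1

We use two consequences of the definition of $\mathcal I$.

**(F1)** If $\mathcal I<\infty$, then $(\mathbb E\psi'(S))^2\le\mathcal I\operatorname{Var}\psi(S)$ for every locally Lipschitz $\psi$ on $J$ such that $\psi$ and $\psi'$ are polynomially bounded. To see this, center $\psi$, extend it by constants beyond $J$, cut it off and mollify. Both expectations converge by dominated convergence.

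**(F2)** There are smooth bounded $\psi_j$, each with bounded derivative, such that $\mathbb E\psi_j(S)=0$, $\mathbb E\psi_j'(S)=1$ and $\mathbb E\psi_j(S)^2\to1/\mathcal I$. To see this, normalize and center a maximizing sequence. When $\mathcal I<\infty$, (F1) shows that centering does not lower the limit.

By Theorem 5.1, it suffices to decide whether $\mathcal C$ is dense. Under condition 2, every admissible predictor lies in $\mathcal C$.

Suppose $\mathcal I=\infty$. Potentials with $\Phi_a-\ell_a\in C_c^\infty$ are dense. Given such a potential, add $\zeta_a(z)\psi_j(s)/\gamma_a$ to $\Phi_a$, where

- $\zeta_a=-\max_{\mathcal Z}L_a$ if only $q_a^-$ is finite;
- $\zeta_a=-\min_{\mathcal Z}H_a$ if only $q_a^+$ is finite;
- $\zeta_a(z)=-L_a(z)$ if both are finite;
- $\zeta_a=0$ if neither is finite.

In the first two cases the $z$-gradient is unchanged. In the third, the envelopes are affine, so $\zeta_a$ is smooth and the change in the $z$-gradient averages to zero. In every case $L_a$ and $H_a$ shift by $\zeta_a$, which gives $L_a\le0\le H_a$. The new predictor lies in $\mathcal C$, and the norm of the change tends to zero by (F2).

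Now suppose that $Z$ is nondegenerate and both conditions fail. Let $v_a$ and $v_b$ be the gradients of an affine minorant of $F_a$ and an affine majorant of $F_b$, where $a\neq b$. Let $\omega\ge0$ be a nonzero test function supported in a ball on which the density of $Z$ is bounded below. Define

$$\mathcal L(G)=\int\omega(z)\,\mathbb E\big[v_a\cdot\nabla G_a(z,S)-v_b\cdot\nabla G_b(z,S)\big]\,dz.$$

By (3), $\mathcal L$ is bounded above on $\mathcal C$. Integrating by parts in $z$ and applying (F1) in $s$ gives $|\mathcal L(G)|\le C\|G\|$. Also $\mathcal L\ne0$, as we see by taking $G_a=s$ and $G_b=0$. Thus $\mathcal C$ lies in a closed half-space and is not dense. ∎

### A.4 Proof of Theorem 5.2

Let $\pi_a=\Pr(A=a)$ and $\delta_a=-(b_a-\mathbb Eb_A)/\eta$. Write $\mathcal Q(M)$ for the expectation in (6), and let $\kappa=\inf_M\mathcal Q(M)$. The Bayes predictor is $m_a=c\cdot z+b_a+\gamma\mathbb ES$. With $E_a=G_a-m_a$, condition (3) says that

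$$b_a+\eta\,\mathbb E[v\cdot\nabla E_a(z,S)]\quad\text{does not depend on }a.\tag{12}$$

**Upper bound.** For smooth $M$ and $\psi_j$ as in (F2), let

$$E_a(z,s)=\delta_a\Big[M(z)+\frac{1-c\cdot\nabla M(z)}{\gamma}\,\psi_j(s)\Big].$$

Then $\mathbb E[v\cdot\nabla E_a(z,S)]=\delta_a$, so (12) holds. The excess error converges to $\operatorname{Var}(b_A)\mathcal Q(M)/\eta^2$. By (4), $\Delta\le\operatorname{Var}(b_A)\kappa/\eta^2$. If $\mathcal I=\infty$, then $\kappa=0$ and (6) is proved.

**Lower bound.** Let $\mathcal I<\infty$. By Steps 1 and 2 of Appendix A.2, we may restrict (4) to predictors with $\Phi_a-\ell_a\in C_c^\infty$. Put $\bar E=\sum_a\pi_aE_a$. Then

$$\|G-m\|^2\ge\sum_a\pi_a\,\mathbb E\big[(E_a-\bar E)(U)^2\big].$$

For $\delta_a\ne0$, let $D=(E_a-\bar E)/\delta_a$ and $M(z)=\mathbb ED(z,S)$, which is smooth. By (12), $\gamma\,\mathbb E\,\partial_sD(z,S)=1-c\cdot\nabla M(z)$ on $\mathcal Z$. So (F1) gives

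$$\mathbb ED(U)^2=\mathbb EM(Z)^2+\mathbb E\operatorname{Var}(D(U)\mid Z)\ge\mathcal Q(M)\ge\kappa.$$

Summing over $a$ proves (6).

If $Z$ is nondegenerate and $\mathcal I<\infty$, then $\kappa>0$. Otherwise some sequence would have $M_j\to0$ and $c\cdot\nabla M_j\to1$ in $L^2$ of a ball. Integration by parts against a test function with nonzero integral rules this out.

**Comparison with (5).** For a predictor in (5),

$$E_1-E_0=\frac{b_0-b_1}{\eta|v|^2}\,v\cdot u+\text{constant},\qquad\sum_a\pi_aE_a^2=\bar E^2+\pi_0\pi_1(E_1-E_0)^2.$$

We can choose $p_2$ to center $E_1-E_0$, and then choose $h$ to make $\bar E=0$. These choices are optimal and give the stated value of $\Delta_{\mathrm{quad}}$, which is positive.

It remains to show that $\kappa<\operatorname{Var}(v\cdot U)/|v|^4$ when $\mathcal I<\infty$. Let $T(z)=c\cdot(z-\mathbb EZ)$ and $M_0=T/|v|^2$. By (F1) with $\psi(s)=s$,

$$\mathcal Q(M_0)=\frac{\operatorname{Var}(c\cdot Z)+\gamma^2/\mathcal I}{|v|^4}\le\frac{\operatorname{Var}(v\cdot U)}{|v|^4}.$$

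If $M_0$ minimized $\mathcal Q$, the first variation in the direction $T^{2j+1}$ would vanish. This means

$$\mathbb E\,T(Z)^{2j+2}=(2j+1)\frac{|c|^2}{\mathcal I}\,\mathbb E\,T(Z)^{2j}\qquad\text{for all }j\ge0.$$

Here $c\ne0$, because $b_0\ne b_1$ forces $w\neq0$ and injectivity of $f_X(\cdot,a)$ forces every $\alpha_i\ne0$. The even moments of $T(Z)$ would then be positive with unbounded successive ratios. This is impossible, since $T(Z)$ is bounded. Hence $\kappa<\mathcal Q(M_0)$, and $\Delta<\Delta_{\mathrm{quad}}$. ∎
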